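# A short proof of the triangle inequality for the Jensen-Shannon distance

Claude

*Autonomous unpublished manuscript*

Abstract— **We give an elementary proof of the theorem of Endres and Schindelin that the square root of the Jensen-Shannon divergence is a metric. It rests on a one-sided law of cosines, which follows from one differentiation and Bernoulli's inequality. The Cauchy-Schwarz inequality then finishes the proof. No integral representation or Hilbert space embedding is used. Zero probabilities are allowed, and the argument applies to probability measures on any measurable space.**

## I. Introduction

Let $P=(p_i)$ and $Q=(q_i)$ be probability distributions on a set $\Omega_N$ with $N$ elements, and put

$$D^2_{PQ}=\sum_{i=1}^N\left(p_i\log\frac{2p_i}{p_i+q_i}+q_i\log\frac{2q_i}{p_i+q_i}\right),\tag{1}$$

where a term with prefactor zero counts as zero. This is twice the Jensen-Shannon divergence. Endres and Schindelin [3] proved that $D_{PQ}$ is a metric, and so did Österreicher and Vajda [7]. The purpose of this note is to obtain that theorem with less work.

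We treat finite sets first and general probability measures afterwards. Logarithms are natural; any other base greater than 1 only rescales $D_{PQ}$.

## II. Motivation

This section explains how the key inequality can be found. The proof in Section III does not depend on it.

In a Euclidean triangle with vertices $P,Q,R$, let $u$ and $v$ be the vectors from $R$ to $P$ and from $R$ to $Q$. The triangle inequality follows from the law of cosines and the Cauchy-Schwarz inequality. Half of the law of cosines is enough for this. Suppose that, with $R$ fixed, we can attach a vector to each distribution so that

$$D^2_{PQ}\le D^2_{PR}+D^2_{QR}-2\langle u,v\rangle \tag{2}$$

for all $P$ and $Q$, where $u$ belongs to $P$ and $v$ to $Q$. The choice $Q=P$ gives $\|u\|\le D_{PR}$, which is all that Cauchy-Schwarz requires.

We look for such vectors one coordinate at a time. The $i$-th term of (2) is an equality at $p_i=r_i$, so its two sides must have the same derivative there. Up to sign, this leaves a single candidate,

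$$u_i=\sqrt{r_i}\,\log\frac{p_i+r_i}{2r_i}.$$

The logarithm is the codelength saved on the $i$-th symbol when a code designed for $R$ is replaced by one designed for $\frac12(P+R)$.

Reading distances through the law of cosines at a base point is a classical idea, used by Schoenberg [8]. The logarithm above also appears in [3]. We compare the arguments in Section V.

## III. Proof of the metric properties

*Definition 1:* For $p,q,r\ge0$, with $0\log0=0$, let

$$L(p,q):=p\log 2p+q\log 2q-(p+q)\log(p+q),$$

$$u(p,r):=\sqrt r\,\log\frac{p+r}{2r}\quad(r>0),\qquad u(p,0):=0.$$

Then $D^2_{PQ}=\sum_iL(p_i,q_i)$. The function $L$ is continuous and symmetric, $L(p,p)=0$, and $\frac{\partial}{\partial p}L(p,q)=\log\frac{2p}{p+q}$ for $p>0$.

We use Bernoulli's inequality, which compares $z\mapsto z^\theta$ with its tangent at $z=1$: for $z>0$,

$$z^\theta\le1-\theta+\theta z\quad(0\le\theta\le1),\qquad z^\theta\ge1-\theta+\theta z\quad(\theta\ge1).$$

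*Lemma 1:* For all $p,q,r\ge0$,

$$L(p,q)\le L(p,r)+L(q,r)-2\,u(p,r)\,u(q,r).\tag{3}$$

*Proof:* For $r=0$ this says $L(p,q)\le(p+q)\log2$, which holds because neither fraction in a summand of (1) exceeds 2.

Now fix $r>0$ and $q\ge 0$, and let $F(p)$ be the right side of (3) minus the left side. Then $F$ is continuous on $[0,\infty)$ and $F(r)=0$. For $p>0$, put $\theta=\frac{2r}{p+r}$ and $z=\frac{q+r}{2r}$. Then

$$F'(p)=\log\frac{p+q}{p+r}-\frac{2r}{p+r}\log\frac{q+r}{2r}=\log(1-\theta+\theta z)-\log z^\theta .$$

By Bernoulli's inequality, $F'(p)\le0$ for $p\le r$, where $\theta\ge1$, and $F'(p)\ge0$ for $p\ge r$, where $\theta\le1$. Hence $F(p)\ge F(r)=0$. ◇

*Theorem 1:* For every $N$, $D_{PQ}$ is a metric on the set of all probability distributions on $\Omega_N$.

*Proof:* Given $P,Q,R$, put $u_i=u(p_i,r_i)$ and $v_i=u(q_i,r_i)$. Summing (3) over $i$ gives (2). Taking $Q=P$ in (2), and then $P=Q$, gives

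$$\|u\|^2\le D^2_{PR},\qquad\|v\|^2\le D^2_{QR}.\tag{4}$$

In particular, (1) is never negative. By (2), Cauchy-Schwarz and (4),

$$D^2_{PQ}\le D^2_{PR}+D^2_{QR}+2\|u\|\,\|v\|\le\left(D_{PR}+D_{QR}\right)^2 .$$

This is the triangle inequality. Symmetry and $D_{PP}=0$ are clear. Finally, if $D_{PR}=0$, then $u=0$ by (4), so $p_i=r_i$ whenever $r_i>0$. These indices carry total mass 1, so $P=R$. ◇

The same proof covers probability measures on an arbitrary measurable space. There one sets

$$D^2_{PQ}=\int L(p,q)\,d\mu ,$$

where $p,q$ are densities with respect to a dominating $\sigma$-finite measure $\mu$. Since $L(cp,cq)=cL(p,q)$ for $c\ge0$, the value does not depend on $\mu$. For three measures we may therefore take $\mu=P+Q+R$.

The cases of Lemma 1 already used give

$$u(p,r)^2\le L(p,r)\le(p+r)\log2 ,$$

so every term of (3) is integrable. Integrating (3) yields (2) with $\langle u,v\rangle=\int u(p,r)\,u(q,r)\,d\mu$. The rest of the proof is unchanged, with "for every $i$" read as "$\mu$-almost everywhere". The last display also gives the bound $D_{PQ}\le\sqrt{2\log2}$.

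## IV. Asymptotic sharpness

The loss in Lemma 1 can be computed exactly. Let $p,q,r>0$, and regard $F$ as a function of both $p$ and $q$. It vanishes when $p=r$ or $q=r$, and

$$\frac{\partial^2F}{\partial p\,\partial q}=\frac1{p+q}-\frac{2r}{(p+r)(q+r)}=\frac{(p-r)(q-r)}{(p+q)(p+r)(q+r)} .$$

Therefore

$$F=\int_r^p\!\!\int_r^q\frac{(s-r)(t-r)}{(s+t)(s+r)(t+r)}\,dt\,ds .\tag{5}$$

This gives an independent check of the lemma, since the sign of the integrand always matches the orientation of the rectangle. For fixed $r>0$ and $p,q\to r$, it also shows that

$$F=\frac{(p-r)^2(q-r)^2}{32\,r^3}\,(1+o(1)).$$

Thus, on a finite set and near a strictly positive $R$, the two sides of (2) agree up to terms of fourth order.

## V. Discussion

The closest earlier argument is that of Endres and Schindelin [3]. Their auxiliary function is, in our notation, $g(x)=-u(x,1)/\sqrt{L(x,1)}$, and their bound $|g|\le1$ is the case $p=q$ of Lemma 1. They find the one-sided limits of $g$ at 1 and prove that $g$ is increasing on either side by means of a further auxiliary function. They then locate the extrema of $\sqrt{L(p,r)}+\sqrt{L(r,q)}$ in $r$ and apply Minkowski's inequality. Stating the bound with two free variables makes these steps unnecessary. No square root of $L$ is differentiated, and the order of $p$ and $q$ plays no role.

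A second route, taken in [7], uses a criterion of Kafka, Österreicher and Vincze [5]. It requires proving both the criterion and the monotonicity of the ratio between the divergence and a Hellinger-type distance.

A third route embeds the distributions in a Hilbert space; see Fuglede and Topsøe [4] and Briët and Harremoës [1]. The shortest earlier proofs we know are of this kind. Lin [6, Proposition 5.16], for example, expresses the scalar distance directly as a distance in $L^2(0,\infty)$. One such expression is the classical integral

$$2L(p,q)=\int_0^\infty\left(\frac{e^{-pt}-e^{-qt}}{t}\right)^2dt .$$

Once this identity is granted the argument is brief, and it yields an isometric embedding, which ours does not. A complete proof along these lines must evaluate the improper integral, justify the limits or the exchange of integrals involved, and use the triangle inequality of a function space. The proof of Theorem 1 needs only the sign of one first derivative and Cauchy-Schwarz in $\mathbb R^N$. We have not found inequality (3) in the literature.

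The method also shows which property of $x\log x$ is responsible. Let $\varphi$ be twice continuously differentiable on an open interval, and suppose that $k=\varphi''$ is positive and $\log k$ is convex. Replace $L$ and $u$ by

$$L_\varphi(p,q)=\varphi(p)+\varphi(q)-2\varphi\!\left(\tfrac{p+q}2\right),\qquad u_\varphi(p,r)=\frac{\varphi'\!\left(\frac{p+r}2\right)-\varphi'(r)}{\sqrt{k(r)}} .$$

The computation leading to (5) now gives

$$F=\frac1{2k(r)}\int_r^p\!\!\int_r^q\Big[k\!\left(\tfrac{s+t}2\right)k(r)-k\!\left(\tfrac{s+r}2\right)k\!\left(\tfrac{t+r}2\right)\Big]\,dt\,ds .$$

By convexity of $\log k$, the bracket is zero or has the sign of $(s-r)(t-r)$, so $F\ge0$. Also $u_\varphi(p,r)\ne0$ for $p\ne r$, because $\varphi'$ is strictly increasing. As in Theorem 1, it follows that $\sqrt{L_\varphi}$ is a metric on the interval. This recovers the sufficiency part of the characterization by Chen, Chen and Rao [2]. The Jensen-Shannon case is $k(x)=1/x$.

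## References

[1] Briët, J. and Harremoës, P. (2009). Properties of classical and quantum Jensen-Shannon divergence. *Phys. Rev. A*, vol 79, 052311.

[2] Chen, P., Chen, Y. and Rao, M. (2008). Metrics defined by Bregman divergences. *Commun. Math. Sci.*, vol 6, pp. 915-26.

[3] Endres, D.M. and Schindelin, J.E. (2003). A new metric for probability distributions. *IEEE Trans. Info. Theory*, vol 49, pp. 1858-60.

[4] Fuglede, B. and Topsøe, F. (2004). Jensen-Shannon divergence and Hilbert space embedding. *Proc. IEEE Int. Symp. Info. Theory*, p. 31.

[5] Kafka, P., Österreicher, F. and Vincze, I. (1991). On powers of f-divergences defining a distance. *Studia Sci. Math. Hungar.*, vol 26, pp. 415-22.

[6] Lin, Z. (2026). Mathematical Foundations of Statistical Distances and Divergences. arXiv:2612.09398.

[7] Österreicher, F. and Vajda, I. (2003). A new class of metric divergences on probability spaces and its applicability in statistics. *Ann. Inst. Statist. Math.*, vol 55, pp. 639-53.

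[8] Schoenberg, I.J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, vol 44, pp. 522-36.
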